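\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}

\title{Identifying sparsest representations of linear Gaussian causal models by inheritance of genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the identification theorem of Asiaee, Pal,
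O'Quinn and Long for linear Gaussian structural equation models with
correlated errors. The theorem says that, outside the zero set of one
polynomial, all sparsest representations of a covariance generated by a
bow-free graph are algebraically and Markov equivalent to that graph. The
existing proof uses the irreducibility and dimension of complex varieties.
We show instead, by counting monomials, that a representation with no more
edges than a generic generating parameter is itself generic. This one
statement yields the theorem and also the finiteness, regularity and
interiority of the sparsest representations. Competitors may contain bows,
and the generating graph needs only a generically finite-to-one covariance
map. The argument uses linear algebra and calculus over the real numbers.
\end{abstract}

\section{Introduction}\label{sec:intro}
Causal structure is often learned by choosing, among the graphs that fit the
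data, one with the fewest edges. When hidden causes correlate the structural
errors, it is not obvious what this rule recovers, because a single
covariance matrix then has infinitely many exact explanations.
\citet{asiaee} answered the question for linear Gaussian models by means of
the dimension theory of algebraic varieties. Here we derive their answer
from a linear dependence among finitely many polynomials.

The model for a vector $X$ of $p$ observed variables is
\begin{equation}\label{eq:model}
 X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),\qquad
 \operatorname{cov}(X)=\Phi(B,\Omega)=(I-B)^{-T}\Omega(I-B)^{-1}.
\end{equation}
The graph of $\theta=(B,\Omega)$ has an edge $i\to j$ when $B_{ij}\ne0$ and,
for $i\ne j$, an edge $i\leftrightarrow j$ when $\Omega_{ij}\ne0$. Directed
cycles are excluded, and a pair of vertices with both kinds of edge is a
\emph{bow}. Let $\theta^*$ be a generic parameter of a bow-free graph $G^*$
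with $e^*$ edges, and put $\Sigma^*=\Phi(\theta^*)$. Theorem~3 of
\citet{asiaee} states that no solution of $\Phi(\theta)=\Sigma^*$ has fewer
than $e^*$ edges, and that the graph of any solution with $e^*$ edges
imposes the same polynomial equations on the covariance as $G^*$.

The hypothesis of genericity concerns $\theta^*$ alone. A competing solution
is chosen after $\Sigma^*$ is known, so one might expect that it could be
very special. Our proof consists in showing that a sparse competitor has no
such freedom. Three variables suffice to see why.

\begin{example}[A competitor with a bow]\label{ex:iv}
We use a pair of graphs from Example~3(b) of \citet{asiaee}. Let $G^*$ have
the edges $1\to2$, $2\to3$ and $1\to3$, and let $H$ have the edges $1\to2$,
$2\to3$ and $2\leftrightarrow3$. On $H$ the covariance entries satisfy
$\sigma_{13}=B_{23}\sigma_{12}$ and
$\sigma_{23}=B_{23}\sigma_{22}+\Omega_{23}$, so
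\begin{equation}\label{eq:iv}
 \sigma_{12}\Omega_{23}+(\sigma_{13}\sigma_{22}-\sigma_{12}\sigma_{23})=0.
\end{equation}
At $\Sigma^*$ the bracket equals $B^*_{13}\Omega^*_{11}\Omega^*_{22}$. A
solution on $H$ can therefore satisfy the equation $\Omega_{23}=0$ only if
$\theta^*$ satisfies an equation of its own.
\end{example}

Identity~\eqref{eq:iv} ties a function of the competitor's parameters to the
covariance, and it remains informative when that function is set to zero. We
show that such an identity exists for every graph with at most $e^*$ edges
and every nonzero polynomial $h$ in its parameters. All of the
identification results follow by choosing $h$.

\subsection{Related work}\label{sec:related}
For a known graph, generic identifiability of the parameters was proved for
bow-free graphs by \citet{britopearl} and for a larger class by \citet{fdd}.
For an unknown graph, \citet{ommen2017} introduced algebraic equivalence,
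and \citet{ommen2024} gave algorithms that decide it for bow-free graphs.
The only earlier proof of the identification theorem that we know is that of
\citet{asiaee}. It establishes a containment of varieties and then compares
their dimensions, a step which those authors attribute to \citet{dong}.
\citet{khorasani} also use irreducibility and dimension to obtain related
results for cyclic models.

Our ingredients have precedents elsewhere. That genericity passes from one
solution of a polynomial system to the others is a familiar principle in the
rigidity theory of frameworks, and the closest version we know is in
\citet[Lemmas~4.1--4.3]{jacksonowen}. That $d+1$ polynomials in $d$
variables satisfy a relation is classical \citep{perron}, and so is the
counting proof. Passing to the constant term of such a relation is a device
from the textbook development of dimension \citep[Chapter~1,
Section~6]{shafarevich}, and differentiating a relation of least degree
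comes from the proof of the Jacobian criterion
\citep[Section~3.10]{humphreys}. Remarks~\ref{rem:rigidity}
and~\ref{rem:comparison} make the two closest comparisons.

\subsection{Our contributions}\label{sec:contributions}
Theorem~\ref{thm:ident} and Corollary~\ref{cor:regular} below are due to
\citet{asiaee}, in whose paper they have the same numbers. We prove them in
the full generality of Remark~2 of that paper, which admits generating
graphs with bows. Our contribution is the proof, which is simpler in two
respects.

First, it needs no algebraic geometry. Complexification, irreducibility and
dimension are replaced by one count of monomials, which we carry out in
full. Varieties occur only in the wording of the conclusion.

Second, one statement does all the work. The edge count, the equivalence
class, finiteness, regularity and interiority are all applications of
Proposition~\ref{prop:inherit}.

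\subsection{Organization}\label{sec:organization}
Section~\ref{sec:model} sets up the notation,
Section~\ref{sec:identification} states the results and explains the
argument, and Section~\ref{sec:discussion} discusses its scope. Complete
proofs are in the Supplementary Material at the end of this paper, where
Sections~\ref{s:rank}--\ref{s:ident} prove the theorem and
Section~\ref{s:regular} proves the corollary.

\section{Background and problem formulation}\label{sec:model}
This section recalls the objects in the theorem, in the notation of
\citet{asiaee}. All polynomials have real coefficients. We use freely that a
product of nonzero polynomials is nonzero, and that a nonzero polynomial
cannot vanish on a nonempty open set.

\subsection{Graphs and representations}
An \emph{acyclic directed mixed graph} (ADMG) $H$ on $\{1,\dots,p\}$ has
directed and bidirected edges, $e(H)$ in total, and no directed cycle. Its
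$p+e(H)$ \emph{free coordinates} are the variances $\Omega_{ii}$ and the
entries of $B$ and $\Omega$ on its edges, all other entries being zero. Let
$\Phi_H$ be the map in \eqref{eq:model} written in these coordinates.
Acyclicity gives $(I-B)^{-1}=I+B+\dots+B^{p-1}$, so $\Phi_H$ is a polynomial
map on all of $\R^{p+e(H)}$. The condition $\Omega\succ0$ defines a nonempty
open set $\Theta_H$, whose image $\M_H=\Phi_H(\Theta_H)$ is the
\emph{covariance model}. Throughout, $G^*$ is an ADMG with $e^*$ edges,
\[
 d=p+e^*,\qquad \theta^*\in\Theta_{G^*}\subseteq\R^d,\qquad
 \Sigma^*=\Phi_{G^*}(\theta^*).
\]

\begin{definition}[Minimum-edge fiber]
Let $\mathcal A_0$ consist of all $\theta=(B,\Omega)$ with $B$ acyclic and
$\Omega\succ0$. Write $G(\theta)$ for the graph of $\theta$, and put
$c(\theta)=e(G(\theta))$. A \emph{representation} of $\Sigma^*$ is a
$\theta\in\mathcal A_0$ with $\Phi(\theta)=\Sigma^*$. Given an
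\emph{admissible class}, that is, a set $\mathcal A$ with
$\theta^*\in\mathcal A\subseteq\mathcal A_0$, the representations in
$\mathcal A$ that minimize $c$ form the \emph{minimum-edge fiber}
$\E_{\min}(\Sigma^*)$.
\end{definition}

\subsection{Constraints and equivalence}\label{sec:equivalence}
Graphs are compared through the equations that their covariances satisfy.

\begin{definition}[Constraints and algebraic equivalence]
A \emph{constraint} of $H$ is a polynomial $g$ in the entries of a symmetric
matrix that vanishes on $\M_H$. Since $\Theta_H$ is open, this means
$g\circ\Phi_H\equiv0$. Two graphs are \emph{algebraically equivalent} if
they have the same constraints. We write this as $\V_G=\V_H$, where $\V_H$
is the set of common complex zeros of the constraints of $H$.
\end{definition}

Two graphs are \emph{Markov equivalent} if the same conditional
independences hold throughout their models. A Gaussian conditional
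independence is a conjunction of statements $X_i\perp X_j\mid X_S$, each of
which says that the minor $\det\Sigma_{\{i\}\cup S,\{j\}\cup S}$ is zero.
The constraints of a graph thus determine its independences, and algebraic
equivalence implies Markov equivalence. Defining Markov equivalence
graphically gives the same relation, because this minor is a constraint of
an ADMG, with or without bows, if and only if $S$ m-separates $i$ and $j$
\citep{spirtes}.

\begin{definition}[Generic property]
A statement about $\theta^*$ holds \emph{generically} if there is a
polynomial $f\not\equiv0$ on $\R^d$ such that it holds at each
$\theta^*\in\Theta_{G^*}$ with $f(\theta^*)\ne0$.
\end{definition}

Finitely many generic statements hold together generically, as one sees by
multiplying their polynomials. There are finitely many ADMGs on $p$
vertices, so we may deal with one graph at a time.

\begin{problem}
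Let $H$ have fewer than $e^*$ edges, or have $e^*$ edges and not be
algebraically equivalent to $G^*$. Show that generically
$\Sigma^*\notin\M_H$.
\end{problem}

\section{Identification by inherited genericity}\label{sec:identification}
This section solves the Problem under one assumption on the generating
graph. Nothing is assumed about the bows or the identifiability of the other
graphs.

\begin{assumption}[Generating graph]\label{ass:rank}
The Jacobian $D\Phi_{G^*}$ has rank $d$ at some point of $\Theta_{G^*}$.
\end{assumption}

The assumption holds if $G^*$ is bow-free, and also if $\Phi_{G^*}$ is
generically finite-to-one (Section~\ref{s:rank}). \citet{asiaee} write it as
$\dim\V_{G^*}=p+e^*$, the dimension being the generic rank of the Jacobian.

\subsection{Inheritance of genericity}\label{sec:inherit}
We begin with the general form of identity~\eqref{eq:iv}.

\begin{lemma}\label{lem:relation}
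Let $F:\R^d\to\R^d$ be a polynomial map and let $h\not\equiv0$ be a
polynomial on $\R^d$. There is a polynomial $P(z,t)$ on $\R^d\times\R$ such
that
\[
 P(F(y),h(y))\equiv0\qquad\text{and}\qquad P(z,0)\not\equiv0.
\]
\end{lemma}

The reason is that the $n^{d+1}$ products of powers of $F_1,\dots,F_d,h$
with exponents below $n$ involve only $O(n^d)$ monomials in $y$, so they are
linearly dependent for large $n$.

Call an ADMG $H$ a \emph{competitor} if $e(H)\le e^*$. If $e(H)<e^*$, we
append $e^*-e(H)$ \emph{idle coordinates} on which $\Phi_H$ does not depend.
Every competitor then has a polynomial covariance map on $\R^d$.

\begin{proposition}[Competitors inherit genericity]\label{prop:inherit}
Suppose Assumption~\ref{ass:rank} holds. Let $H$ be a competitor and let
$h\not\equiv0$ be a polynomial on $\R^d$. Then, generically,
\[
 h(y)\ne0\quad\text{for every $y\in\R^d$ with $\Phi_H(y)=\Sigma^*$.}
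\]
\end{proposition}

In words, any exceptional set for the competitor can be avoided at the price
of an exceptional set for $\theta^*$. The proof, in Section~\ref{s:inherit},
applies Lemma~\ref{lem:relation} to $d$ covariance entries that $G^*$ can
vary freely. The bound on $e(H)$ cannot be dropped. If $H$ is obtained by
adding an edge to $G^*$, the coordinate of that edge vanishes at the
representation $\theta^*$ itself.

\begin{remark}[Comparison with rigidity theory]\label{rem:rigidity}
\citet{jacksonowen} call a point generic if its coordinates are
algebraically independent over $\mathbb Q$. They select output coordinates
with a nonsingular Jacobian, as we do, and then transfer genericity by
comparing transcendence degrees. Their notion excludes countably many
hypersurfaces, whose union is dense. Proposition~\ref{prop:inherit} excludes
the zeros of one polynomial, as the identification theorem requires, and its
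proof uses no field extensions.
\end{remark}

\subsection{Edge count and equivalence}\label{sec:theorem}
The identification theorem now follows from two choices of $h$.

\begin{theorem}[Identification of the equivalence class]\label{thm:ident}
Let $G^*$ be bow-free or, more generally, satisfy Assumption~\ref{ass:rank}.
There is a polynomial $f\not\equiv0$ on $\R^d$, depending only on $G^*$, for
which $f(\theta^*)\ne0$ implies that, for all $\theta\in\mathcal A_0$,
\[
 \Phi(\theta)=\Sigma^*,\quad c(\theta)\le e^*
 \qquad\Longrightarrow\qquad
 c(\theta)=e^*,\quad \V_{G(\theta)}=\V_{G^*}.
\]
For such $\theta^*$ and any admissible class, $\E_{\min}(\Sigma^*)$ contains
$\theta^*$, and the graph of each of its members is algebraically and Markov
equivalent to $G^*$.
\end{theorem}

A competitor with too few edges has an idle coordinate, which can always be
set to zero, so Proposition~\ref{prop:inherit} rules it out. A competitor
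that lacks a constraint $g$ of $G^*$ can reproduce $\Sigma^*$ only at a zero
of $g\circ\Phi_H$, so the proposition rules it out as well. A competitor
with an additional constraint is ruled out, as in \citet{asiaee}, because a
generic $\Sigma^*$ violates that constraint. Section~\ref{s:ident} writes
out the three cases.

\begin{remark}[Comparison with the dimension argument]\label{rem:comparison}
The proof described in Sections~2.3 and~3.1 of \citet{asiaee} ends in a
short chain of inequalities, which rests on four facts. The real model and
its complexification have the same equations; every $\V_H$ is irreducible;
the dimension of $\V_H$ is the generic rank of $D\Phi_H$; and a proper
subvariety of an irreducible variety has smaller dimension. The last two
carry the weight, since they require one notion of dimension that can be
computed from a Jacobian and that also detects proper inclusions. We invoke
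none of the four. The count in Lemma~\ref{lem:relation} is one of the
elementary steps from which that theory can be built, and our point is that
this step is already enough when it is applied in the competitor's parameter
space. It also gives information about the competing parameter, and not only
about its graph, which we use next.
\end{remark}

\subsection{Finiteness and regularity of the minimum-edge fiber}
A representation with graph $H$ is \emph{regular} if $D\Phi_H$ has full
column rank at its free coordinates. Two more choices of $h$ give the
properties that \citet{asiaee} need for their rates of estimation.

\begin{corollary}[Finite, regular and interior fibers]\label{cor:regular}
Suppose Assumption~\ref{ass:rank} holds, and take the class $\mathcal A_0$.
\begin{enumerate}
\item[(i)] Generically, $\E_{\min}(\Sigma^*)$ is finite and all its members
are regular.
\item[(ii)] Fix $M_B>0$ and $0<m<M_O$. Generically, no member $(B,\Omega)$
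of $\E_{\min}(\Sigma^*)$ has an entry of $B$ equal to $\pm M_B$ or an
eigenvalue of $\Omega$ equal to $m$ or $M_O$. Hence a member that satisfies
$\max_{i,j}|B_{ij}|\le M_B$ and $mI\preceq\Omega\preceq M_OI$ satisfies
these bounds strictly.
\end{enumerate}
\end{corollary}

Finiteness and regularity have a common cause. By Lemma~\ref{lem:relation},
each coordinate of a sparsest representation is a root of a univariate
polynomial whose coefficients are determined by its graph and $\Sigma^*$. By
Proposition~\ref{prop:inherit}, we can arrange that this root is simple. A
polynomial has finitely many simple roots, and a simple root cannot move to
first order unless the coefficients do. Section~\ref{s:regular} contains the
proof.

\section{Discussion}\label{sec:discussion}
Sparsity identifies the equivalence class because a competitor with at most
$d$ parameters needs all of them to match $d$ freely varying covariance
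entries. It has none left with which to satisfy a further equation.

\textit{Estimation and computation.} We have reproved the identification
results of \citet{asiaee}, and not their results on penalized likelihood or
alternating minimization. Theorem~\ref{thm:ident} and
Corollary~\ref{cor:regular} can be used there without change.

\textit{Other model families.} The proof of Proposition~\ref{prop:inherit}
uses nothing about graphs. It applies to any two polynomial maps from $\R^d$
to a common Euclidean space, provided the generating map has rank $d$
somewhere.

\textit{The exceptional polynomial.} Like the original proof, ours shows
that $f$ exists without offering a practical way to compute it. The relation
in Lemma~\ref{lem:relation} solves a linear system, but that system is very
large, and $f$ has a factor for each excluded graph.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
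\section*{Supplementary Material}

\section{Verification of Assumption~\ref{ass:rank}}\label{s:rank}
Let $G^*$ be bow-free. Following \citet[Lemma~6]{amendola} and
\citet{asiaee}, we differentiate at $(B,\Omega)=(0,I)$, where the derivative
is
\[
 (\dot B,\dot\Omega)\longmapsto \dot B+\dot B^T+\dot\Omega.
\]
Each pair of vertices carries at most one edge, so every free coordinate of
$(\dot B,\dot\Omega)$ appears alone as an entry of the image. The derivative
is therefore injective.

Now let $G^*$ be any ADMG for which Assumption~\ref{ass:rank} fails. The
largest rank of $D\Phi_{G^*}$ on $\Theta_{G^*}$ is less than $d$ and is
attained on a nonempty open set. By the constant rank theorem, each point of
that set shares its covariance with infinitely many others. So $\Phi_{G^*}$
is not generically finite-to-one.\qed

\section{Proofs of Lemma~\ref{lem:relation} and Proposition~\ref{prop:inherit}}\label{s:inherit}
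\begin{proof}[Proof of Lemma~\ref{lem:relation}]
Let $L$ be an integer larger than the sum of the degrees of
$F_1,\dots,F_d,h$, where the zero polynomial is given degree zero, and let
$n=L^d+1$. The $n^{d+1}$ products
\[
 F_1^{k_1}\cdots F_d^{k_d}h^{k_{d+1}},\qquad 0\le k_1,\dots,k_{d+1}<n,
\]
have degree less than $Ln$. They therefore lie in the span of the $(Ln)^d$
monomials in $y$ whose exponents are all less than $Ln$. Since
$n^{d+1}>(Ln)^d$, they are linearly dependent, which means that
$Q(F,h)\equiv0$ for some polynomial $Q(z,t)\not\equiv0$. Write $Q=t^kP$ with
$P(z,0)\not\equiv0$. Then $h^kP(F,h)\equiv0$, and $h\not\equiv0$ gives
$P(F,h)\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inherit}]
By Assumption~\ref{ass:rank}, there is a list $u(\Sigma)$ of $d$ entries of
$\Sigma$ such that $u\circ\Phi_{G^*}$ has a nonsingular Jacobian at some
point. By the inverse function theorem its image contains a nonempty open
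set, so
\begin{equation}\label{eq:free}
 a\circ u\circ\Phi_{G^*}\not\equiv0
 \quad\text{for every polynomial $a\not\equiv0$ on $\R^d$.}
\end{equation}
Apply Lemma~\ref{lem:relation} to $F=u\circ\Phi_H$ and $h$, and put
$f=P(u\circ\Phi_{G^*},0)$, which is nonzero by \eqref{eq:free}. If
$\Phi_H(y)=\Sigma^*$ and $h(y)=0$, then
\[
 f(\theta^*)=P(u(\Sigma^*),0)=P(F(y),h(y))=0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ident}}\label{s:ident}
Let $H$ be a competitor with $e(H)<e^*$ or $\V_H\ne\V_{G^*}$. One of the
following cases occurs, and in each of them the equation
$\Phi_H(y)=\Sigma^*$ generically has no solution.
\begin{enumerate}
\item[(a)] \emph{$H$ has fewer than $e^*$ edges.} The coordinate $y_d$ is
idle, so if there is a solution, there is one with $y_d=0$. Apply
Proposition~\ref{prop:inherit} with $h=y_d$.
\item[(b)] \emph{Some constraint $g$ of $G^*$ is not a constraint of $H$.}
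Then $h=g\circ\Phi_H\not\equiv0$, and every solution has
$h(y)=g(\Sigma^*)=0$. Apply Proposition~\ref{prop:inherit} with this $h$.
\item[(c)] \emph{Some constraint $g$ of $H$ is not a constraint of $G^*$.} A
solution forces the nonzero polynomial $g\circ\Phi_{G^*}$ to vanish at
$\theta^*$.
\end{enumerate}
Let $f$ be the product of the exceptional polynomials of these finitely many
graphs, with $f=1$ if there are none. If $f(\theta^*)\ne0$ and $\theta$ is a
representation with $c(\theta)\le e^*$, then $G(\theta)$ is a competitor
that is not among them. Hence $c(\theta)=e^*$ and $\V_{G(\theta)}=\V_{G^*}$.

In an admissible class, each $\theta\in\E_{\min}(\Sigma^*)$ has
$c(\theta)\le c(\theta^*)\le e^*$, so this conclusion applies to it and both
inequalities are equalities. Thus $\theta^*\in\E_{\min}(\Sigma^*)$. Finally,
algebraic equivalence implies Markov equivalence by
Section~\ref{sec:equivalence}.\qed

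\section{Proof of Corollary~\ref{cor:regular}}\label{s:regular}
By Theorem~\ref{thm:ident}, it suffices to treat the solutions of
$\Phi_H(y)=\Sigma^*$ for one graph $H$ with $e(H)=e^*$ and $\V_H=\V_{G^*}$.
Put $F=u\circ\Phi_H$, with $u$ as in \eqref{eq:free}.

(i) For each $i\le d$, Lemma~\ref{lem:relation} gives a polynomial
$P_i(z,t)\not\equiv0$ with
\begin{equation}\label{eq:root}
 P_i(F(y),y_i)\equiv0,
\end{equation}
and among all nonzero polynomials with this property we choose one of least
degree in $t$. That degree is positive. Otherwise $P_i(u(\Sigma),0)$ would
be a constraint of $H$, hence of $G^*$, contrary to \eqref{eq:free}. So
$\partial_tP_i$ is nonzero and has smaller degree in $t$, and minimality
gives
\[
 q_i(y):=(\partial_tP_i)(F(y),y_i)\not\equiv0.
\]
By Proposition~\ref{prop:inherit} with $h=q_1\cdots q_d$, generically every
solution $y$ has $q_i(y)\ne0$ for all $i$. Then $y_i$ is a simple root of
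$t\mapsto P_i(u(\Sigma^*),t)$. This polynomial does not depend on $y$ and
has finitely many simple roots, so there are finitely many solutions. If
$D\Phi_H(y)v=0$ at a solution, then $DF(y)v=0$, and differentiating
\eqref{eq:root} in the direction $v$ leaves $q_i(y)v_i=0$ for each $i$.
Hence $v=0$, which proves regularity.

(ii) In the free coordinates of $H$, put
\[
 h=\det(\Omega-mI)\,\det(M_OI-\Omega)\prod_{i,j}(M_B^2-B_{ij}^2).
\]
This polynomial is nonzero at $B=0$, $\Omega=(m+M_O)I/2$. By
Proposition~\ref{prop:inherit}, generically it vanishes at no solution,
which is the assertion.\qed

\end{document}
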